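\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Uf}{U_{\mathrm{full}}}
\newcommand{\Uc}{U_{\mathrm{causal}}}
\newcommand{\Uw}{U_{\mathrm{window}}}

\title{Universal Sets for Softmax: Tight Bounds for Full, Causal,\\ and Sliding Window Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Given $n$ keys in $\R^d$, how many of them can receive an attention score of at least $\eps$ from some query? For polynomial attention, LevAttention showed that these keys form a ``universal set'' whose size does not depend on $n$. We determine the worst-case size of this set for softmax. Suppose the key norm times the query norm is at most $\beta$ after scaling, and let $N=e^{\beta}/\E e^{\beta\theta_1}$, where $\theta$ is a uniformly random unit vector in $\R^d$. We prove that (1) at most $N/\eps$ keys can receive a large score, and for no $d$ and $\beta$ can $N$ be replaced by a smaller number, (2) with a causal mask or sliding windows the answer is $\Theta((1+\beta/d)N/\eps)$, with absolute constants, and (3) for large $\beta$, storing the universal set is an essentially optimal way to report the heavy keys and their logits. In fixed dimension the two sizes grow as $\beta^{(d-1)/2}$ and $\beta^{(d+1)/2}$. The first bound cannot be obtained by summing sensitivities. We also find the price of a causal mask for $f(x)=|x|^p$, $p\ge2$. For this we improve the bound on the sum of online $\ell_p$-sensitivities of a polynomially bounded integer matrix from $O(d\log n)^{p/2}$ to $O_p(d^{p/2}\log n)$.
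\end{abstract}

\section{Introduction}
An attention layer compares each query with every key in its context, and so its time and memory grow with the context length. A common remedy is to keep only the keys that receive large attention scores \cite{H2O}. The difficulty is that the keys must be chosen before the future queries are known.

Kannan, Bhattacharyya, Kacham and Woodruff \cite{Lev} formalized this as follows. Let $k_1,\dots,k_n\in\R^d$ be the keys and let $f$ be a non-negative function. A query $q$ that sees the keys in $J\subseteq[n]$ gives key $i\in J$ the score $f(\ip q{k_i})/\sum_{j\in J}f(\ip q{k_j})$. The score is \emph{large} if it is at least $\eps$. The \emph{sensitivity} of key $i$ in $J$ is
\[
\sigma_i(J)=\max_q\frac{f(\ip q{k_i})}{\sum_{j\in J}f(\ip q{k_j})},
\]
with $0/0=0$. A set is \emph{universal} if it contains every key to which some query gives a large score. In full attention a query sees all keys, under a causal mask it sees a prefix, and in a sliding window it sees a suffix. Shrinking $J$ can only increase $\sigma_i(J)$, so the smallest universal sets in the three cases are
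\[
\Uf=\{i:\sigma_i([1,n])\ge\eps\},\quad
\Uc=\{i:\sigma_i([1,i])\ge\eps\},\quad
\Uw=\{i:\sigma_i([i,n])\ge\eps\}.
\]
The main bound of \cite{Lev} is $|\Uf|\le\Psi^f/\eps$, where $\Psi^f$ is the largest possible sum of sensitivities. For $f(x)=|x|^p$ and $p\ge2$ this is at most $d^{p/2}/\eps$. Their experiments use softmax, which their theory reaches only through approximate feature maps.

For softmax some bound on the norms is needed, since each of $n$ distinct points on a circle gets a score close to $1$ from a long enough query. Suppose the logits are $\ip qk/\sqrt d$, with $\|q\|\le r_q$ and $\|k\|\le r_k$, and put $\beta=r_qr_k/\sqrt d$. After rescaling we are in the following setting, which is what we mean by softmax attention:
\[
f(x)=e^x,\qquad\text{all keys and queries lie in } B=\{x\in\R^d:\|x\|\le R\},\qquad R=\sqrt\beta .
\]
The best earlier bound that we know of is $|\Uf|\le e^\beta/\eps$. It follows from the bound of Chen et al.\ on the sum of softmax sensitivities \cite[Lemma 4]{Chen26b}. For the related task of approximating the attention output, a factor $e^{(1\pm o(1))\beta}$ in the space is necessary and sufficient when $d$ is large enough \cite{LAK26,Chen26a,Chen26b}. We ask for the right size in every dimension, and for the effect of a mask.

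\subsection{Our Contributions}
Let $\theta$ be uniform on the unit sphere of $\R^d$, and define
\[
N(b)=\frac{e^{b}}{\E\,e^{b\theta_1}},\qquad N=N(\beta),\qquad L=1+\frac\beta d .
\]
Standard estimates give $e^{\beta-\beta^2/(2d)}\le N\le e^\beta$ and, by Laplace's method,
\begin{align*}
\tfrac1d\log N&\to\min_{0\le x<1}\bigl\{\lambda(1-x)-\tfrac12\log(1-x^2)\bigr\}&&\text{for $\beta=\lambda d$ and $d\to\infty$},\\
N&\sim\frac{2\sqrt\pi}{\Gamma(d/2)}\,(\beta/2)^{(d-1)/2}&&\text{for fixed $d$ and $\beta\to\infty$}.
\end{align*}
These estimates only serve to interpret the results and are not used in the proofs.

\medskip\noindent{\bf The Optimal Universal Set for Softmax.} Our first result identifies the best constant in front of $1/\eps$.

\begin{theorem}\label{thm:full}
Let $d\ge1$, $\beta>0$ and $0<\eps\le1/2$. For softmax attention, every sequence of keys satisfies
\[
|\Uf|\le N/\eps .
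\]
Some sequence of keys satisfies $|\Uf|\ge\max\{1/8,\,1-3\eps^{1/3}\}\cdot N/\eps$.
\end{theorem}

The example consists of random keys on the sphere, each used as its own query. Lucibello and M\'ezard \cite{LM24} computed the exponential rate at which such keys can be retrieved when $\beta=\lambda d$, and our lower bound is a non-asymptotic form of their calculation. The new part is the upper bound, which says that no design of keys and queries does better. It is out of reach of the argument in \cite{Lev}, because $\Psi^f/N$ can be arbitrarily large (Remark~\ref{rem:sum}).

The theorem also marks the limit of any guarantee based on norms alone. For $d=128$ and $r_q=r_k=15$, values reported as typical in \cite{Chen26b}, we have $N>10^7$.

\medskip\noindent{\bf The Price of a Causal Mask.} Language models use causal masks, and a key that is light among all keys may have been heavy when it arrived. Our main result shows that this costs a factor $\Theta(L)$.

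\begin{theorem}\label{thm:causal}
There is an absolute constant $C$ such that the following holds for $d\ge1$, $\beta>0$ and $0<\eps\le1/2$. For softmax attention, every sequence of keys satisfies
\[
|\Uc|\le C\,(1+\beta/d)\,N/\eps .
\]
Some sequence of keys satisfies $|\Uc|\ge(1+\beta/d)N/(240\eps)$. The same bounds hold for $\Uw$.
\end{theorem}

Reversing the keys exchanges $\Uc$ and $\Uw$, so only $\Uc$ needs a proof. The set $\Uw$ is also universal for every recency bias, such as ALiBi \cite{ALiBi}. Indeed, if the terms $e^{\ip q{k_j}}$ are multiplied by weights $0\le w_1\le\dots\le w_n$, then the score of key $i$ is at most $\sigma_i([i,n])$.

The two proofs go as follows. Each heavy key $k_i$ has a witness query $q_i$. For Theorem~\ref{thm:full} we multiply the score that $q_i$ gives $k_j$ by the score that $q_j$ gives $k_i$. We bound the product below by a Gaussian kernel evaluated at two points of a sphere, and then use the fact that the uniform measure minimizes the energy of this kernel. A causal mask hides one of the two factors. For Theorem~\ref{thm:causal} we therefore construct a positive semidefinite kernel that lies below \emph{each} of the two scores, after normalization. It has one extra real variable, whose range is responsible for the factor $L$.

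\medskip\noindent{\bf Optimal Memory in a Stream.} One might hope to do better with a data structure that is not a subset of the keys. A \emph{heavy-key summary} is a bit string computed from the keys. From it, for any $q\in B$, a decoder outputs a list of pairs $(i,y_i)$ with $|y_i-\ip q{k_i}|\le1$, and the list must contain every key to which $q$ gives a large score. In the window version the decoder is also given the start of the window. A randomized summary must, for each input, be correct for all queries and windows at once with probability at least $2/3$.

\begin{theorem}\label{thm:bits}
Let $d\ge2$, $0<\eps\le1/2$, and let $\beta$ exceed a suitable absolute constant. Put $T=N/\eps$ for full attention and $T=LN/\eps$ for windows. A deterministic one-pass algorithm maintains a heavy-key summary of $O(T(d\log\beta+\log n))$ bits, using $\mathrm{poly}(T,d,\beta)$ operations per key. Every heavy-key summary, even a randomized one computed offline, needs $\Omega(Td\log\beta)$ bits in the worst case.
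\end{theorem}

\noindent{\bf Extension to Polynomial Attention.} For $f(x)=|x|^p$, with queries ranging over $\R^d$, the numbers $\sigma_i([1,i])$ are the \emph{online $\ell_p$-sensitivities} \cite{BDM20}. The case $p=2$ controls the memory of the one-pass algorithm in \cite{Lev}. For integer entries bounded by $\mathrm{poly}(n)$, Woodruff and Yasuda bound their sum by $O(d\log n)^{p/2}$ (\cite[Theorem 3.9]{WY22}; see also \cite{WY23}). We show that one logarithm suffices. For even integers $p$ this follows from the case $p=2$ by tensoring, so the new content concerns the other values of $p$.

\begin{theorem}\label{thm:poly}
Let $f(x)=|x|^p$ with real $p\ge2$, and let the keys have integer entries of absolute value at most $M\ge1$. Then
\[
\sum_{i=1}^n\sigma_i([1,i])\le d+p(p-1)^{p/2}\,d^{p/2}\log(e\,n\,d\,M).
\]
If $\eps\le1/2$ and $M\ge d/\eps$, the largest possible size of $\Uc$, and of $\Uw$, is $\Theta_p(d^{p/2}\log M/\eps)$.
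\end{theorem}

\noindent{\bf Notation:} Norms without a subscript are Euclidean and logarithms are natural. For a kernel $\kappa$ and finite measures $\nu,\mu$, we write $\kappa(\nu,\mu)=\iint\kappa\,d\nu\,d\mu$. If $\kappa$ is bounded, continuous and positive semidefinite (PSD), the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\kappa(\nu,\nu)\ge\kappa(\nu,\mu)^2/\kappa(\mu,\mu).
\end{equation}

\section{Connection to Energy on the Sphere}\label{sec:full}
If $\|s\|^2=b$ and $u$ is uniform on the sphere of radius $\sqrt b$, then
\begin{equation}\label{eq:potential}
\E\,e^{-\|s-u\|^2/2}=e^{-b}\,\E\,e^{b\theta_1}=1/N(b).
\end{equation}
This gives the following classical energy bound.

\begin{lemma}\label{lem:energy}
If $\|s_1\|=\dots=\|s_n\|=R$, then $\sum_{i,j}e^{-\|s_i-s_j\|^2/2}\ge n^2/N$.
\end{lemma}
\begin{proof}
The Gaussian kernel $\kappa$ is PSD. Apply \eqref{eq:cs} with $\nu=\sum_i\delta_{s_i}$ and with $\mu$ the uniform probability measure on the sphere of radius $R$. By \eqref{eq:potential}, $\kappa(\nu,\mu)=n/N$ and $\kappa(\mu,\mu)=1/N$.
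\end{proof}

The next proof replaces a key and its query by their midpoint. This is Minty's change of variables \cite{Minty}, which is also used in entropic optimal transport \cite{MS23}. To obtain the exact constant we need two more steps: a particular choice of the witness queries, and a move of the midpoints out to the sphere.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:full}]
Deleting the keys outside $\Uf$ does not decrease the other sensitivities, so assume $\Uf=[n]$. Since $N\ge1$, we may also assume $\eps n>1$. Let
\[
h(q)=\log\Bigl(\eps\sum_{j}e^{\ip q{k_j}}\Bigr).
\]
The score that $q$ gives key $j$ is $A_j(q)=\eps\,e^{\ip q{k_j}-h(q)}$.

\emph{Choosing the witnesses.} Define the margin of key $i$ by
\[
m_i=\max_{q\in B\setminus\{0\}}\frac{\ip q{k_i}-h(q)}{\|q\|}.
\]
As $h(0)>0$, the ratio tends to $-\infty$ when $q\to0$, so the maximum is attained at some $q_i\ne0$. Since $i\in\Uf$ and the zero query gives no large score, $m_i\ge0$. Put $v_i=Rq_i/\|q_i\|$ and
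\[
x_{ij}=\frac{\ip{q_i}{k_j}-h(q_i)}{\|q_i\|}=m_i+\frac{\ip{v_i}{k_j-k_i}}R .
\]
By the definition of $m_j$ we have $x_{ij}-m_j\le0$. Using $m_j\ge0$ and then $\|q_i\|\le R$, we get
\[
\log\frac{A_j(q_i)}\eps=\|q_i\|\,x_{ij}\ge\|q_i\|(x_{ij}-m_j)\ge R(x_{ij}-m_j)=\ip{v_i}{k_j-k_i}+R(m_i-m_j).
\]
The margins cancel when we add the same inequality with $i$ and $j$ exchanged:
\begin{equation}\label{eq:product}
A_j(q_i)\,A_i(q_j)\ge\eps^2e^{-\ip{v_i-v_j}{k_i-k_j}}.
\end{equation}

\emph{Moving to the sphere.} The midpoint $(v_i+k_i)/2$ lies in $B$. By continuity there is $a_i\ge0$ such that, with $k_i'=k_i+a_iv_i$, the point $s_i=(v_i+k_i')/2$ has norm exactly $R$. We have
\[
\ip{v_i-v_j}{a_iv_i-a_jv_j}=(a_i+a_j)(R^2-\ip{v_i}{v_j})\ge0 .
\]
Together with $\ip xy\le\|x+y\|^2/4$, this gives
\begin{equation}\label{eq:minty}
\ip{v_i-v_j}{k_i-k_j}\le\ip{v_i-v_j}{k_i'-k_j'}\le\|s_i-s_j\|^2 .
\end{equation}

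\emph{Summing.} The scores of each query add up to $1$. By the AM--GM inequality, \eqref{eq:product}, \eqref{eq:minty} and Lemma~\ref{lem:energy},
\[
n=\sum_{i,j}A_j(q_i)\ge\sum_{i,j}\sqrt{A_j(q_i)A_i(q_j)}\ge\eps\sum_{i,j}e^{-\|s_i-s_j\|^2/2}\ge\frac{\eps n^2}N .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:sum}
The sum of sensitivities can be much larger than $N$. Take $\lceil e^{(\beta-\|z\|^2)/2}\rceil$ copies of each $z\in\mathbb Z^d\cap B$. For the query $z$, the total unnormalized weight of the copies of $z'$ is between $1$ and $2$ times $e^{(\beta+\|z\|^2)/2}e^{-\|z-z'\|^2/2}$. So the copies of $z$ have total score at least $1/(2\sum_{y\in\mathbb Z^d}e^{-\|y\|^2/2})$. For fixed $d$ and large $\beta$ this gives $\Psi^f=\Omega(\beta^{d/2})$, while $N=\Theta(\beta^{(d-1)/2})$. A similar discrete Gaussian example is used in \cite{SZT26} to bound approximate rank.
\end{remark}

The remaining sections need two facts about the sphere.

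\begin{lemma}\label{lem:sphere}
Let $b>0$.
\begin{enumerate}
\item $\dfrac{d-1}{2b+d-1}\le(\log N)'(b)\le\dfrac db$.
\item Let $\|s\|^2=b$, and let $u$ have density proportional to $e^{\ip su}$ on the sphere of radius $\sqrt b$. Then $\E\ip tu^2\le\ip ts^2+\|t\|^2$ for all $t\in\R^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\E_b$ denote expectation when $\theta$ has density proportional to $e^{b\theta_1}$ on the unit sphere. Let $m=\E_b\theta_1\in[0,1]$, so that $(\log N)'(b)=1-m$. We have
\begin{equation}\label{eq:ibp}
b\,(1-\E_b\theta_1^2)=(d-1)\,m .
\end{equation}
For $d=1$ both sides vanish. For $d\ge2$, the first coordinate of a uniform unit vector has density proportional to $(1-x^2)^{(d-3)/2}$, and \eqref{eq:ibp} says that the derivative of $(1-x^2)^{(d-1)/2}e^{bx}$ integrates to zero over $[-1,1]$.

By \eqref{eq:ibp}, $(d-1)m\le b(1-m^2)\le2b(1-m)$, which rearranges to the lower bound in part 1. For the upper bound, write $x_-=\max\{-x,0\}$. On $[-1,1]$ we have $1-x\le1-x^2+2x_-$. Also $x_-e^{bx}\le1/(eb)$ and $\E e^{b\theta_1}\ge1$, so $\E_b(\theta_1)_-\le1/(eb)$. Hence $1-m\le(d-1)/b+2/(eb)\le d/b$.

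For part 2, take $s=\sqrt b\,e_1$ and $u=\sqrt b\,\theta$. By symmetry the mixed moments $\E_b\theta_l\theta_{l'}$ vanish, and \eqref{eq:ibp} gives $b\,\E_b\theta_l^2=m\le1$ for $l\ge2$. So $\E\ip tu^2\le bt_1^2+\sum_{l\ge2}t_l^2\le\ip ts^2+\|t\|^2$.
\end{proof}

\section{Attention Scores Under a Causal Mask}\label{sec:causal}
We now prove the upper bound in Theorem~\ref{thm:causal}. We make no attempt to optimize $C$.

For each $i\in\Uc$, fix $q_i\in B$ with $\sum_{j\le i}e^{\ip{q_i}{k_j-k_i}}\le1/\eps$. Write $q_i=\lambda_iv_i$ with $\|v_i\|=R$ and $0\le\lambda_i\le1$. Since $e^{\lambda_i x}\ge\min\{1,e^x\}$ for all real $x$,
\begin{equation}\label{eq:row}
\sum_{j\le i}\min\bigl\{1,e^{\ip{v_i}{k_j-k_i}}\bigr\}\le1/\eps\qquad\text{for all }i\in\Uc .
\end{equation}
This controls only the lower triangle of a non-symmetric matrix. We look for a symmetric PSD matrix that lies below it entrywise.

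\subsection{A Positive Semidefinite Kernel}
For $z=(s,t,c)$ and $z'=(s',t',c')$ in $\R^d\times\R^d\times\R$, define
\[
\omega(z,z')=\ip t{s'}-\ip{t'}s+c-c',\qquad
\kappa(z,z')=e^{-\|s-s'\|^2/2}\;\E\exp\bigl(-\bigl|\,\omega(z,z')+\|t-t'\|\,G\,\bigr|\bigr),
\]
where $G$ is a standard real Gaussian.

\begin{lemma}\label{lem:kernel}
The kernel $\kappa$ is symmetric and PSD, and
\begin{equation}\label{eq:minorant}
0\le\kappa(z,z')\le\min\Bigl\{1,\ \exp\bigl(-\tfrac12\|s-s'\|^2+\tfrac12\|t-t'\|^2+\omega(z,z')\bigr)\Bigr\}.
\end{equation}
\end{lemma}
\begin{proof}
The bound \eqref{eq:minorant} follows from $e^{-|y|}\le\min\{1,e^y\}$ and $\E e^{aG}=e^{a^2/2}$.

For the other claims we use Gaussian wave packets (see, e.g., \cite{Folland}). For $\tau\in\R$ and $x\in\R^d$, let
\[
\psi_z^\tau(x)=(2/\pi)^{d/4}\,e^{-\|x-s\|^2}\,e^{\mathrm i\tau(\ip t{2x-s}+c)} .
\]
The product $|\psi_z^\tau||\psi_{z'}^\tau|$ is $e^{-\|s-s'\|^2/2}$ times the Gaussian density with mean $(s+s')/2$ and covariance $I/4$. Under this density, $\ip t{2x-s}+c-\ip{t'}{2x-s'}-c'$ is Gaussian with mean $\omega(z,z')$ and variance $\|t-t'\|^2$. Therefore
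\[
\int_{\R^d}\psi_z^\tau\,\overline{\psi_{z'}^\tau}\,dx=e^{-\|s-s'\|^2/2}\;\E\,e^{\mathrm i\tau(\omega(z,z')+\|t-t'\|G)} .
\]
Average over $\tau$ with the Cauchy density $1/(\pi(1+\tau^2))$, whose characteristic function is $e^{-|y|}$. The right side becomes $\kappa(z,z')$. So $\kappa$ is a real-valued average of Gram kernels, and hence is symmetric and PSD.
\end{proof}

\subsection{Keys in One Shell}
We group the keys by the length of the midpoint $(v_i+k_i)/2$. If the midpoint is close to the boundary of $B$, then $v_i$ is close to $k_i$. This will keep the variables $t$ and $c$ small.

\begin{lemma}\label{lem:shell}
Let $D\ge1$ and $0<b\le\beta$. Let $I$ be the set of $i\in\Uc$ with $\beta-D\le\|(v_i+k_i)/2\|^2\le b$. Then $|I|\le1792\,D\,N(b)/\eps$.
\end{lemma}
\begin{proof}
Assume $I$ is not empty. For $i\in I$ choose $a_i\ge0$ such that $s_i=(v_i+k_i+a_iv_i)/2$ has $\|s_i\|^2=b$. Put
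\[
t_i=v_i-s_i,\qquad c_i=\tfrac12\|t_i\|^2+\beta a_i,\qquad z_i=(s_i,t_i,c_i),\qquad\nu=\sum_{i\in I}\delta_{z_i}.
\]
Then $v_i=s_i+t_i$ and $k_i=s_i-t_i-a_iv_i$. We bound $\kappa(\nu,\nu)$ from both sides.

\emph{Upper bound on the energy.} For $i,j\in I$, using $a_j\ge0$ and $\ip{v_i}{v_j}\le\beta$,
\begin{align*}
\ip{v_i}{k_j-k_i}
&\ge\ip{s_i+t_i}{s_j-t_j}-b+\|t_i\|^2+\beta(a_i-a_j)\\
&=-\tfrac12\|s_i-s_j\|^2+\tfrac12\|t_i-t_j\|^2+\omega(z_i,z_j).
\end{align*}
So \eqref{eq:minorant} gives $\kappa(z_i,z_j)\le\min\{1,e^{\ip{v_i}{k_j-k_i}}\}$. By the symmetry of $\kappa$ and \eqref{eq:row},
\begin{equation}\label{eq:upper}
\kappa(\nu,\nu)\le2\sum_{i\in I}\ \sum_{j\in I,\,j\le i}\kappa(z_i,z_j)\le2|I|/\eps .
\end{equation}

\emph{The sizes of $t_i$ and $c_i$.} Let $w_i=(v_i+k_i)/2$. Then $\ip{v_i}{w_i}-\|w_i\|^2=(\beta-\|k_i\|^2)/4\ge0$, and so
\[
\beta\ge\ip{v_i}{s_i}=\ip{v_i}{w_i}+\beta a_i/2\ge\beta-D+\beta a_i/2 .
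\]
Thus $\beta a_i\le2D$, and both $\ip{v_i}{s_i}$ and $b$ lie in $[\beta-D,\beta]$. It follows that
\begin{equation}\label{eq:small}
\|t_i\|^2=\beta+b-2\ip{v_i}{s_i}\le2D,\qquad
|\ip{t_i}{s_i}|=|\ip{v_i}{s_i}-b|\le D,\qquad 0\le c_i\le3D .
\end{equation}

\emph{Lower bound on the energy.} Put $Y=14D$. Let $\mu$ be the law of $(u,0,y)$, where $u$ is uniform on the sphere of radius $\sqrt b$ and $y$ is independent and uniform on $[-Y,Y]$. On such points the kernel equals $e^{-\|u-u'\|^2/2}e^{-|y-y'|}$. By \eqref{eq:potential},
\begin{equation}\label{eq:mumu}
\kappa(\mu,\mu)\le\frac1{Y N(b)} .
\end{equation}
Now fix $i\in I$. We absorb the factor $e^{-\|s_i-u\|^2/2}$ into the law of $u$ and use \eqref{eq:potential} again:
\[
\kappa(\delta_{z_i},\mu)=\frac{\E\,e^{-|X-y|}}{N(b)},\qquad X=\ip{t_i}{\tilde u}+c_i+\|t_i\|\,G .
\]
Here $\tilde u$ has density proportional to $e^{\ip{s_i}{\tilde u}}$ on the same sphere, and $\tilde u,G,y$ are independent. By Lemma~\ref{lem:sphere}(2), \eqref{eq:small} and $D\ge1$,
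\[
\E|X|\le\sqrt{D^2+2D}+3D+\sqrt{2D}\le7D .
\]
So $|X|\le Y$ with probability at least $1/2$. For each such value of $X$, the average of $e^{-|X-y|}$ over $y$ is at least $(1-e^{-Y})/(2Y)\ge1/(4Y)$. Hence $\kappa(\nu,\mu)\ge|I|/(8YN(b))$. By \eqref{eq:cs} and \eqref{eq:mumu},
\[
\kappa(\nu,\nu)\ge\frac{|I|^2}{64\,Y N(b)}=\frac{|I|^2}{896\,D\,N(b)} .
\]
Comparing with \eqref{eq:upper} proves the lemma.
\end{proof}

\subsection{Summing the Shells}
\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:causal}]
For each integer $\ell\ge0$ with $\ell L<\beta$, apply Lemma~\ref{lem:shell} with $b=\beta-\ell L$ and $D=(\ell+1)L$. The intervals $[\beta-D,b]$ cover $[0,\beta]$, so the resulting sets cover $\Uc$.

If $d=1$, then $L>\beta$ and only $\ell=0$ occurs. If $d\ge2$, then Lemma~\ref{lem:sphere}(1) gives $(\log N)'\ge1/(1+4\beta/d)\ge1/(4L)$ on $(0,\beta]$. In both cases $N(\beta-\ell L)\le e^{-\ell/4}N$. Therefore
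\[
|\Uc|\le\frac{1792\,LN}\eps\sum_{\ell\ge0}(\ell+1)e^{-\ell/4}=O(LN/\eps).\qedhere
\]
\end{proof}

\section{Stochastic Examples}\label{sec:examples}
For full attention we put random keys on one sphere. For causal attention we fill about $L$ concentric spheres, from the inside out, so that each sphere outweighs all the earlier ones. Throughout this section $\theta^1,\theta^2,\dots$ are independent uniform unit vectors.

\begin{lemma}\label{lem:example}
Let $\eps\le1/2$. In each of the cases below there are $n$ and $b_1,\dots,b_n\in[\beta/2,\beta]$ with the following property. If $k_i=(b_i/R)\theta^i$ for all $i$, then each key $i$ receives a large score from the query $R\theta^i$ with probability at least $1/2$.
\begin{enumerate}
\item The query sees all keys, and $n\ge N/(4\eps)$.
\item The query sees the keys in $[1,i]$, and $n\ge LN/(120\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
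The score in question is $1/(1+X_i)$, where $X_i$ is the sum of $e^{b_j\ip{\theta^i}{\theta^j}-b_i}$ over the visible keys $j\ne i$. The term for $j$ is at most $e^{b_j-b_i}$ and has mean $e^{b_j-b_i}/N(b_j)$. Since $\eps\le1/2$, the score is large when $X_i\le1/(2\eps)$. By Markov's inequality, it is enough to have $\E X_i\le1/(4\eps)$.

In case 1, take $n=\lceil N/(4\eps)\rceil$ and all $b_i=\beta$. Then $\E X_i=(n-1)/N\le1/(4\eps)$.

In case 2, let $r=\lceil N/(40\eps)\rceil$. For each integer $0\le\ell\le\beta/(2d)$ take $r$ keys with $b_i=\beta-\ell$, and list the keys in increasing order of $b_i$. There are at least $\max\{1,\beta/(2d)\}\ge L/3$ values of $\ell$, so $n\ge LN/(120\eps)$. If $r=1$, then $X_i\le\sum_{a\ge1}e^{-a}<1\le1/(2\eps)$ always. Otherwise $r\le N/(20\eps)$. By Lemma~\ref{lem:sphere}(1), $\log N-\log N(\beta-\ell)\le2d\ell/\beta\le1$. Hence
\[
\E X_i\le r\cdot\frac eN\sum_{a\ge0}e^{-a}\le\frac{5r}N\le\frac1{4\eps}.\qedhere
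\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:full} and~\ref{thm:causal}]
In Lemma~\ref{lem:example}, some outcome has at least $n/2$ heavy keys. This gives the bounds $N/(8\eps)$ and $LN/(240\eps)$.

For the sharper bound in Theorem~\ref{thm:full}, we may assume that $\eta=\eps^{1/3}<1/3$. Take $n=\lceil(1-2\eta)N/\eps\rceil$ and $k_i=R\theta^i$. Given $\theta^i$, the variable $X_i$ is a sum of $n-1$ independent variables in $[0,1]$, each of mean $1/N$. So its mean and its variance are at most $(1-2\eta)/\eps$. By Chebyshev's inequality, $X_i\le(1-\eta)/\eps$ with probability at least $1-\eps/\eta^2=1-\eta$. In that event $1+X_i\le1/\eps$, because $\eps\le\eta$. Therefore $\E|\Uf|\ge(1-\eta)n\ge(1-3\eta)N/\eps$.
\end{proof}

\section{Streaming and Memory}\label{sec:stream}
\noindent{\bf The Algorithm.} We discard a key as soon as it is light among the stored keys. Pruning by local scores goes back at least to \cite{CDW18}, and scoring against the later rows to handle windows is from \cite{BDM20}. Our contribution is the bound on the number of keys that survive.

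\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:bits}]
Round each coordinate of an arriving key towards zero, to a multiple of $1/(4R\sqrt d)$. The key stays in $B$. Each logit changes by at most $1/4$, so each score changes by a factor of at most $e^{1/2}<2$. A rounded key is described by an integer vector of norm at most $4\beta\sqrt d$, which takes $O(d\log\beta)$ bits.

Maintain a set $S$ of rounded keys, with their indices. After adding a new key, visit each $i\in S$ once. Let $J=S$ for full attention and $J=\{j\in S:j\ge i\}$ for windows. Compute $\hat\sigma$ with $\sigma_i(J)/2\le\hat\sigma\le\sigma_i(J)$, and delete $i$ if $\hat\sigma<\eps/4$. The logarithm of the score is concave and $2R$-Lipschitz in $q\in B$, so $O(\beta^2)$ steps of projected gradient ascent give such a $\hat\sigma$.

A deleted key had $\sigma_i(J)<\eps/2$ for the rounded keys, and so $\sigma_i(J)<\eps$ for the true keys. Enlarging $J$ cannot increase this, so the key is never needed. A surviving key had $\sigma_i(J)\ge\eps/4$ when it was visited, and later deletions preserve this. Thus after each sweep $S$ is its own universal set at threshold $\eps/4$. By Theorem~\ref{thm:full} or~\ref{thm:causal}, $|S|=O(T)$. The decoder outputs the stored keys with their rounded logits.
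\end{proof}

\noindent{\bf The Lower Bound.} In the examples of Section~\ref{sec:examples}, a summary locates a constant fraction of the keys to within a small angle.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:bits}]
Take the keys of Lemma~\ref{lem:example}, using case 1 for full attention and case 2 in reverse order for windows. Then $n=\Omega(T)$. Call $i$ \emph{good} if the event in that lemma occurs. The expected number of good indices is at least $n/2$, so at least $n/4$ are good with probability at least $1/3$. We can therefore fix the random bits of the encoder and decoder so that, with probability at least $2/9$ over the keys, the summary is correct and at least $n/4$ indices are good.

For each bit string and each $i$, choose a query $\hat q_i\in B$, if there is one, for which the decoder outputs a pair $(i,y)$ with $y\ge b_i-1$. For windows we use the window $[i,n]$. If the summary is correct and $i$ is good, then $\hat q_i$ exists, since $R\theta^i$ qualifies. Correctness then gives $\ip{\hat q_i}{k_i}\ge b_i-2$, and so
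\[
\ip{\hat q_i/R}{\theta^i}\ge1-4/\beta .
\]
This places $\theta^i$ in a cap that is determined by the string and has angular radius $\phi\le\pi/2$ with $\sin^2\phi\le8/\beta$. Such a cap has probability at most $\sin^{d-1}\phi\le(8/\beta)^{(d-1)/2}$.

For a fixed string, the probability that at least $n/4$ of the independent vectors $\theta^i$ fall in their caps is at most $2^n(8/\beta)^{(d-1)n/8}$. If summaries have at most $m$ bits, a union bound over the strings gives
\[
2/9\le2^{m+1}\,2^n\,(8/\beta)^{(d-1)n/8}.
\]
For $d\ge2$ and $\beta$ above an absolute constant, this implies $m=\Omega(nd\log\beta)$.
\end{proof}

\section{Causal Attention Using $f(x)=|x|^p$}\label{sec:poly}
For $p=2$, the sum of online leverage scores is bounded by tracking a determinant \cite{CMP16}, and integrality handles the steps at which the rank grows \cite{WY22}. We follow this plan, but track the volume of the $\ell_p$ ball itself in place of an ellipsoid.

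Let $\|\cdot\|_\ast$ be a norm on a Euclidean space $V$, and let $x$ have a density that depends only on $\|x\|_\ast$. By polar coordinates, $y=x/\|x\|_\ast$ is independent of $\|x\|_\ast$, and its law does not depend on the density. This law is the \emph{cone measure}. The next lemma is an instance of the Cram\'er--Rao argument.

\begin{lemma}\label{lem:cone}
Let $p\ge2$. Let $V$ be the span of $k_1,\dots,k_i$, of dimension $r\ge1$, with the norm $\|x\|_\ast=(\sum_{j\le i}|\ip{k_j}x|^p)^{1/p}$. If $y$ has the cone measure, then
\[
\E|\ip{k_i}y|^p\ge\frac{\sigma_i([1,i])}{((p-1)r)^{p/2}} .
\]
\end{lemma}
\begin{proof}
Choose $h\in V$ with $\|h\|_\ast=1$ and $|\ip{k_i}h|^p=\sigma_i([1,i])$. Let $W(x)=\|x\|_\ast^2/2$. This function is continuously differentiable. Away from $0$ its Hessian is continuous and homogeneous of degree $0$, so $\nabla W$ is Lipschitz. Differentiating twice, dropping a non-positive term, and applying H\"older's inequality gives
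\[
\partial_h^2W(x)\le(p-1)\|x\|_\ast^{2-p}\sum_{j\le i}|\ip{k_j}x|^{p-2}\ip{k_j}h^2\le p-1\qquad(x\ne0).
\]
Let $x$ have density proportional to $e^{-W}$ on $V$. Integration by parts gives
\[
\ip{k_i}h=\E[\ip{k_i}x\,\partial_hW],\qquad
\E(\partial_hW)^2=\E\,\partial_h^2W\le p-1,\qquad
\E\|x\|_\ast^2=\E\ip x{\nabla W}=r .
\]
By Cauchy--Schwarz, $\ip{k_i}h^2\le(p-1)\,\E\ip{k_i}x^2=(p-1)\,r\,\E\ip{k_i}y^2$. Raise this to the power $p/2$ and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We may delete zero keys. Let $V_i$ be the span of $k_1,\dots,k_i$, let $r_i=\dim V_i$, and define
\[
\Phi_0=1,\qquad\Phi_i=\int_{V_i}\exp\Bigl(-\sum_{j\le i}|\ip{k_j}x|^p\Bigr)dx .
\]

\emph{Steps with $k_i\in V_{i-1}$.} Use the notation of Lemma~\ref{lem:cone}, and let $x$ have density $e^{-\|x\|_\ast^p}/\Phi_i$ on $V_i$. Then $\E\|x\|_\ast^p=r_i/p$. By Jensen's inequality, the lemma, and $r_i\le d$,
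\begin{equation}\label{eq:drop}
\log\frac{\Phi_{i-1}}{\Phi_i}=\log\E\,e^{|\ip{k_i}x|^p}\ge\frac{r_i}p\,\E|\ip{k_i}y|^p\ge\frac{\sigma_i([1,i])}{p(p-1)^{p/2}d^{p/2-1}} .
\end{equation}

\emph{Steps with $k_i\notin V_{i-1}$.} There are $r_n\le d$ of these, and each has sensitivity at most $1$. Let $\delta_i$ be the distance from $k_i$ to $V_{i-1}$. Integrating first along the direction of $V_i$ orthogonal to $V_{i-1}$ gives
\[
\Phi_i=\Phi_{i-1}\cdot2\Gamma(1+1/p)/\delta_i\le2\Phi_{i-1}/\delta_i .
\]
The product of the $\delta_i^2$ over these steps is the Gram determinant of $r_n$ linearly independent integer vectors, so it is at least $1$. Together these steps multiply $\Phi$ by at most $2^{r_n}$.

\emph{The final value.} Let $\eta=1/(ndM)$. On the cube $[-\eta,\eta]^{r_n}$, in orthonormal coordinates of $V_n$, we have $|\ip{k_j}x|\le1/n$ for all $j$. Hence $\Phi_n\ge(2\eta)^{r_n}/e$. So the left sides of \eqref{eq:drop} add up to at most
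\[
r_n\log2-\log\Phi_n\le1+r_n\log(ndM)\le d\log(e\,n\,d\,M).
\]
This proves the bound on the sum of online sensitivities.

\emph{The size of $\Uc$.} Let $u=|\Uc|\ge1$, and delete the keys outside $\Uc$. Each remaining key still has online sensitivity at least $\eps$. So $u\le a\log(e\,u\,d\,M)$, where $a=2p(p-1)^{p/2}d^{p/2}/\eps$. Since $\log u\le u/(2a)+\log(2a)$, we get $u\le2a\log(2e\,a\,d\,M)$. For $M\ge d/\eps$ this is $O_p(d^{p/2}\log M/\eps)$.

For the lower bound, let $r=\lceil(d/p)^{p/2}/(12\eps)\rceil$. For $\ell=0,1,\dots,\lfloor\log_2M\rfloor$ in this order, append $r$ keys $2^\ell\xi$ with independent uniform $\xi\in\{-1,1\}^d$. Query each key with its own sign vector. Its score in its prefix is $1/(1+X)$, where an earlier key $2^{\ell'}\xi'$ contributes $2^{-p(\ell-\ell')}|\ip\xi{\xi'}/d|^p$ to $X$. If $r=1$, then $X\le1/3$. Otherwise $r\le(d/p)^{p/2}/(6\eps)$, and Khintchine's inequality $\E|\ip\xi{\xi'}|^p\le(pd)^{p/2}$ gives
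\[
\E X\le\tfrac43\,r\,(p/d)^{p/2}\le1/(4\eps).
\]
As in Lemma~\ref{lem:example}, each key lies in $\Uc$ with probability at least $1/2$. So some outcome has $|\Uc|\ge(d/p)^{p/2}\log_2M/(24\eps)$. Reversing the keys gives the same bounds for $\Uw$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BDM20} V.~Braverman, P.~Drineas, C.~Musco, C.~Musco, J.~Upadhyay, D.~P.~Woodruff, and S.~Zhou. Near optimal linear algebra in the online and sliding window models. In \emph{FOCS}, 2020.
\bibitem{Chen26a} J.~Y.~Chen, Y.~Feng, P.~Indyk, M.~Kapralov, E.~Kochetkova, and B.~Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
\bibitem{Chen26b} J.~Y.~Chen, Y.~Feng, P.~Indyk, M.~Kapralov, E.~Kochetkova, and B.~Prokhorov. Attention under bounded key--query similarity: Space complexity and transformer anisotropy. arXiv:2610.35020, 2026.
\bibitem{CMP16} M.~B.~Cohen, C.~Musco, and J.~Pachocki. Online row sampling. In \emph{APPROX/RANDOM}, 2016.
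\bibitem{CDW18} G.~Cormode, C.~Dickens, and D.~P.~Woodruff. Leveraging well-conditioned bases: Streaming and distributed summaries in Minkowski $p$-norms. arXiv:1807.02571, 2018.
\bibitem{Folland} G.~B.~Folland. \emph{Harmonic Analysis in Phase Space}. Princeton University Press, 1989.
\bibitem{Lev} R.~Kannan, C.~Bhattacharyya, P.~Kacham, and D.~P.~Woodruff. LevAttention: Time, space, and streaming efficient algorithm for heavy attentions. arXiv:2410.05462, 2024.
\bibitem{LAK26} E.~Liberty, A.~Andoni, and E.~Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
\bibitem{LM24} C.~Lucibello and M.~M\'ezard. The exponential capacity of dense associative memories. \emph{Physical Review Letters}, 132:077301, 2024.
\bibitem{MS23} H.~Malamut and M.~Sylvestre. Convergence rates of the regularized optimal transport: Disentangling suboptimality and entropy. arXiv:2306.06940, 2023.
\bibitem{Minty} G.~J.~Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal}, 29:341--346, 1962.
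\bibitem{ALiBi} O.~Press, N.~A.~Smith, and M.~Lewis. Train short, test long: Attention with linear biases enables input length extrapolation. In \emph{ICLR}, 2022.
\bibitem{SZT26} Y.~Sui, J.~Zhang, and Y.~Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.
\bibitem{WY22} D.~P.~Woodruff and T.~Yasuda. High-dimensional geometric streaming in polynomial space. In \emph{FOCS}, 2022. arXiv:2204.03790.
\bibitem{WY23} D.~P.~Woodruff and T.~Yasuda. Online Lewis weight sampling. In \emph{SODA}, 2023. arXiv:2207.08268.
\bibitem{H2O} Z.~Zhang et al. H$_2$O: Heavy-hitter oracle for efficient generative inference of large language models. In \emph{NeurIPS}, 2023.
\end{thebibliography}
\end{document}
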